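# Pattern Maximum Likelihood Can Have More Distinct Probabilities Than Multiplicities

Claude

*Autonomous unpublished manuscript*

Abstract—**Pattern maximum likelihood (PML) estimates a probability multiset by maximizing the probability of a sample's pattern. To compute it exactly, Acharya, Das, Orlitsky and Pan proposed two assumptions: the PML distribution has no more distinct probabilities than the pattern has distinct multiplicities, and the best likelihood increases strictly with the alphabet size until the optimal size is reached. We disprove both. There is a constant $d_0$ such that for every $d\ge d_0$, some pattern with $d$ distinct multiplicities has at least $d+\lfloor d/d_0\rfloor$ distinct probabilities in each of its PML distributions. There are also patterns of arbitrarily large length $n$ for which stopping at the first alphabet size that brings no improvement loses a factor $\exp(n^{1/8})$. Both constructions are asymptotic, and neither uses symbols that appear once.**

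## I. INTRODUCTION

The *pattern* of a sequence records which positions hold equal symbols. For instance, $banana$ has pattern 123232. A *PML distribution* makes the observed pattern as likely as possible [2], and it yields sample-optimal estimates of entropy, support size and other symmetric properties [3].

Exact PML distributions are known only for special patterns, *e.g.,* [1, 2, 4]. Acharya, Das, Orlitsky and Pan [1] compute them by algebraic elimination, given bounds on the alphabet size $\widehat k$ and on the number $\widehat\Delta$ of distinct probabilities. For a length-$n$ pattern, they obtain $\widehat\Delta\le n/2$ from Timofte's theorem [5]. To go further they propose two assumptions, where $m$ is the number of observed symbols.

**A1** $\widehat\Delta$ does not exceed the number $d$ of distinct multiplicities.

**A2** The highest pattern probability attainable with $k$ symbols increases strictly as $k$ goes from $m$ to $\widehat k$.

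Relaxations of PML do satisfy bounds like A1. The maximum likelihood mixing distribution needs at most as many atoms as there are distinct observations [6], and the convex relaxation of PML in [7] has an optimum with at most $d+1$ probability values.

We show that A1 fails for PML itself, even up to an additive constant (Theorem 9). We also show that A2 fails with only two distinct multiplicities: the likelihood can stay constant for polynomially many alphabet sizes and later grow by a stretched-exponential factor (Theorem 10). Our patterns are long, and we do not compute $d_0$. The results do not decide whether the values found in [1] for patterns of length $\le14$ are correct.

The idea behind the first counterexample is as follows. In a relaxation, the probabilities sit at the peaks of a mixture $L$ with one component for each multiplicity. In the exact problem, different symbols also compete for the observed multiplicities, but no symbol competes with itself. This changes the relevant function from $\log L$ to $\log L+\frac12|v|^2$, where $v$ measures the competition. We make the second term create one more peak, and then force every peak to be occupied.

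Section II reduces A1 to a Gaussian problem. Section III constructs $L$ from classical generalized Gaussian quadrature [11] and the maximum principle. Complex analysis was used earlier to count the peaks of such mixtures in [8]. Section IV creates the extra peak and solves a limiting problem. Sections V and VI disprove A1 and A2.

## II. NOTATION

### A. Patterns and PML

A length-$n$ pattern $\overline\psi$ with multiplicities $\mu_1,\dots,\mu_m$ has probability
$$P(\overline\psi)=\sum_{i_1,\dots,i_m\text{ distinct}}p_{i_1}^{\mu_1}\cdots p_{i_m}^{\mu_m}.$$
Let $\widehat P(\overline\psi)$ be its maximum over all distributions, and $\widehat P^k(\overline\psi)$ its maximum over those with at most $k$ nonzero probabilities. All our patterns have $\mu_{\min}\ge2$. Their PML distributions therefore have no continuous part, and by [2, Theorem 6],
$$\widehat k\le m+\frac{m-1}{2^{\mu_{\min}}-2}.\tag{1}$$

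### B. Poisson and Gaussian forms

Let $u_0(x)=e^{-x}$ and $u_\mu(x)=(x/\mu)^\mu e^{\mu-x}$, so that $u_\mu\le u_\mu(\mu)=1$. For $x\in[0,\infty)^k$, define
$$U(x)=\sum_Y\prod_i u_{Y_i}(x_i),$$
where $Y$ ranges over the distinct rearrangements of $(\mu_1,\dots,\mu_m,0,\dots,0)$. By homogeneity, the maximizers of $U$ are the vectors $np$ with $p$ attaining $\widehat P^k(\overline\psi)$. The ratio $\max U/\widehat P^k(\overline\psi)$ does not depend on $k$.

Let $\phi$ be the standard normal density. For a list of *items* $z\in\mathbb R^m$, define on $\mathbb R^m$
$$V_z(x)=\sum_{\pi\in S_m}\prod_i\phi(x_i-Y_i),\qquad Y_i=z_{\pi(i)}.$$
In either form, the terms of the sum, normalized, give a distribution on $Y$.

**Lemma 1.** *At a maximizer of $U$, $x_i=\mathbb EY_i$ and $\Pr(Y_i=\mu)\le u_\mu(x_i)$. At a maximizer of $V_z$, $x_i=\mathbb EY_i$ and $\Pr(Y_i=y)\le e^{-(x_i-y)^2/2}$.*

*Proof:* The equalities are the first-order conditions. Moving $x_i$ to $\mu$ divides each term with $Y_i=\mu$ by $u_\mu(x_i)$, and cannot increase $U$. The Gaussian case is the same. ∎

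**Lemma 2.** *Suppose $z$ has $d$ distinct values and every maximizer of $V_z$ has at least $\Delta$ distinct coordinates. Then some pattern with $d$ distinct multiplicities and $\mu_{\min}\ge2$ has at least $\Delta$ distinct probabilities in every PML distribution.*

*Proof:* Take $\mu_j=\lfloor M+\sqrt M z_j\rfloor$ with $M\to\infty$. By (1), $\widehat k=m$ for large $M$. Write $np_i=M+\sqrt M x_i$. By Lemma 1 the $x_i$ stay bounded, and $u_{\mu_j}(M+\sqrt Mx)\to e^{-(x-z_j)^2/2}$ uniformly on bounded sets. Hence every limit point of the rescaled PML distributions maximizes $V_z$. Coordinates with different limits are eventually different. ∎

## III. A MIXTURE WITH PRESCRIBED PEAKS

In this section and the next, $R\to\infty$, all estimates are uniform in the other parameters, and $c,C$ are positive absolute constants.

### A. The peaks

Let $0<\theta_1<\theta_2<\cdots$ be the zeros of the Airy function $\mathrm{Ai}(-R^{1/3}\theta)$. Let $D\le R^3$ be the number of them below $R^{6/5}$. Define
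$$A(\theta)=R^{2/3}e^{-\frac23R^2-(2R+1/R)\theta}\,\mathrm{Ai}(-R^{1/3}\theta)^2,$$
and put $A_w=A''(\theta_w)/2$ and $\Omega_w=(R+\theta_w)^2$. We write
$$\theta=-Rt^2,\quad \operatorname{Re}t\ge0,\qquad f(t)=\tfrac23-2t^2+\tfrac43t^3 .$$

The standard Airy asymptotics [9, §§9.7, 9.9] give the following. If $|t|\ge\frac12$ and $\theta\in\mathbb C$ is at distance at least $|R\theta|^{-1/2}$ from all zeros, then
$$|A(\theta)|\asymp|t|^{-1}\big|e^{-R^2f(t)+t^2}\big|.\tag{2}$$
On the real line,
$$A(\theta)=\begin{cases}e^{-R^2f(t)+O(\log R)},&-R\le\theta\le0,\\ \min_w(\theta-\theta_w)^2\,e^{-\frac23R^2-2R\theta+o(R)},&0\le\theta\le2R^{6/5}.\end{cases}\tag{3}$$
For $w\le D$, we have $|A|\le A_we^{o(R^2)}$ on the disc $|\theta-\theta_w|\le3$. Sturm comparison gives $\theta_{w+1}-\theta_w\ge\pi/\sqrt{R\theta_{w+1}}$.

We also use the identity [10, Lemma 2.6]
$$\int e^{px}\mathrm{Ai}(x)^2dx=\frac{e^{p^3/12}}{2\sqrt{\pi p}},\qquad\operatorname{Re}p>0 .$$
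It bounds the Fourier transform of $A$ by $Ce^{-(1+\epsilon)\xi^2/2}$, where $\epsilon=1/(2R^2)$. By inversion, $|A(\theta)|\le Ce^{(\operatorname{Im}\theta)^2/(2+2\epsilon)}$. Shifting the line of integration by $\max\{1,(1+\epsilon)|\xi|\}$ then gives the same Fourier bound for $A(\theta)/(\theta-\theta_w)^2$. Dividing by $e^{-\xi^2/2}$ and inverting, we conclude:

(∗) Each of $A$ and $A/(\theta-\theta_w)^2$ is the convolution of $\phi$ with a real function bounded by $CR$.

Set $y^*=-0.91R$. Checking a discriminant shows that
$$(\theta-y^*)^2-\tfrac23R^2-2R\theta\ge\tfrac1{10}(R+\theta)^2.\tag{4}$$
The heights of the peaks will be $1-b_w$, where $b$ lies in the box
$$0\le b_w\le e^{-(\theta_w-y^*-1)^2},\qquad 1\le w\le D.$$
By (3) and (4),
$$b_w\le A_we^{-0.09\,\Omega_w}.\tag{5}$$
Define
$$B(\theta)=\sum_{w=1}^D\frac{b_wA(\theta)}{A_w(\theta-\theta_w)^2}\ge0 .$$
The Airy equation gives $B(\theta_w)=b_w$, $B'(\theta_w)=O(Rb_w)$ and $B''(\theta_w)\ge-R^3b_w$.

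### B. The mixture

**Lemma 3.** *For each $b$ there is a unique measure $\nu=\sum_{j=1}^D\nu_j\delta_{y_j}$, with $\nu_j>0$ and $y_1<\dots<y_D$, such that $L=\phi*\nu$ has the same value and derivative as $1-B$ at $\theta_1,\dots,\theta_D$. Its nodes and weights are continuous in $b$. On $\mathbb R$,*
$$a\stackrel{\rm def}=1-L\ \ge\ B+cA/R.\tag{6}$$

*Proof:* By (∗) and (5), for small $c$ we have $1-B-cA/R=\phi*\nu'$, where $\nu'$ has density in $[\frac12,\frac32]$. The conditions on $L$ say that $\nu$ and $\nu'$ have the same integrals against the $2D$ functions $e^{\theta_wy}\phi(y)$ and $ye^{\theta_wy}\phi(y)$.

A nonzero sum $\sum_iQ_i(y)e^{\lambda_iy}$, with real polynomials $Q_i$ and distinct real $\lambda_i$, has fewer than $\sum_i(1+\deg Q_i)$ real zeros, counted with multiplicity. Our functions thus form a Chebyshev system. Since $\nu'$ has positive density, its moment vector is interior to the moment cone on $\mathbb R$, and hence to that of some compact interval. Such a vector has a representation with exactly $D$ positive atoms, its lower principal representation [11, Chapter II].

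Two such representations differ by a measure with at most $2D$ atoms that annihilates the system, so they coincide. Continuity follows from invariance of domain.

For $\theta\notin\{\theta_1,\dots,\theta_D\}$, interpolate $e^{\theta y}$ to first order at the $y_j$ by the functions $e^{\theta_wy},ye^{\theta_wy}$. The remainder has exactly these $D$ double zeros and so keeps one sign. Hence $\phi*(\nu'-\nu)$ does not vanish at $\theta$. The same argument with $y^2e^{\theta_wy}$ shows that its zero at $\theta_w$ is exactly double. It is positive near infinity, so it is nonnegative everywhere. ∎

The next lemma shows that (6) is nearly tight.

**Lemma 4.** *If $\operatorname{Re}t\le1$ and $|\theta|\le\bar\theta\stackrel{\rm def}=(\theta_D+\theta_{D+1})/2$, then $|a-B|\le C|A|e^{|\cos t|}$.*

*Proof:* Both $(a-B)/A$ and $\cos t$ are holomorphic functions of $\theta$ in this region. Since $L$ and $1-B$ are positive Gaussian mixtures bounded by 1 on $\mathbb R$, we have $|a-B|\le2e^{(\operatorname{Im}\theta)^2/2}$.

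On the boundary part $t=1+i\tau$,
$$\tfrac12(\operatorname{Im}\theta)^2=2R^2\tau^2=-R^2\operatorname{Re}f(t),$$
so (2) gives $|(a-B)/A|\le C|t|e^{\tau^2}$. On the arc $|\theta|=\bar\theta$, it gives $|(a-B)/A|\le e^{O(R^3)}$, and there $|\operatorname{Im}t|\ge R^{1/10}/2$.

Throughout the region, $\operatorname{Re}\cos t\ge\frac12\cosh(\operatorname{Im}t)$. Hence $e^{-\cos t}(a-B)/A$ is bounded by $C$ on the boundary, and therefore inside. ∎

Let $H=[-0.85R,-0.77R]$. For $1\le w\le D$, let $I_w$ be the closed interval with center $\theta_w$ and radius $e^{-\Omega_w/100}$.

**Lemma 5.**

1. *On $H$, $\log a=-R^2f(t)+O(\log R)$, $(\log a)'=O(R)$, and $(\log a)''=-1/t+o(1)$.*
2. *On $I_w$, $a''\ge cA_w/R$.*
3. *The function $a$ decreases to the left of $I_1$ and increases to the right of $I_D$.*
4. *The measure $\nu$ has bounded mass on unit intervals. Translated by $-y^*$, it converges vaguely to Lebesgue measure.*

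*Proof:* 1) On the disc $|\theta+0.8R|\le0.19R$, the function $Ae^{R^2f(t)}$ is holomorphic with modulus $\asymp1$. Differentiating its logarithm proves the claims for $A$ in place of $a$.

On the same disc, $h=a/A$ is bounded, by Lemma 4 and (5). At real points $h\ge c/R$. Cauchy's estimate gives $|h''|\le C/R^2$ within $0.01R$ of $H$. Taylor expansion of the inequality $h(\theta\pm cR\sqrt{h(\theta)})\ge0$ then gives $h'^2\le Ch/R^2$ on $H$. Thus $(\log h)'$ and $(\log h)''$ are $o(1)$.

2) The two sides of (6) agree to first order at $\theta_w$. With (5), this gives $a''(\theta_w)\ge cA_w/R$.

We claim that $|a|\le A_we^{o(\Omega_w)}$ on the disc $|\theta-\theta_w|\le1$. If $\theta_w\ge R\log R$, this holds because $a$ is bounded there and $A_w=e^{-o(\Omega_w)}$. Otherwise it follows from Lemma 4 and the bound on $A$ within distance 3 of $\theta_w$, using the maximum principle for the terms of $B$. Hence $|a'''|\le A_we^{o(\Omega_w)}$ on $I_w$, and $a''$ varies there by $o(A_w/R)$.

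3) By (3), (5) and (6), $a$ is larger at both ends of $I_w$ than at $\theta_w$. This gives $D$ local minima, with $D-1$ local maxima between them. The zero bound in Lemma 3 allows no further zeros of $L'$.

4) The first claim follows from $L\le1$. By Lemma 4, $L\to1$ within any fixed distance of $y^*$. Every vague limit $\nu_\infty$ therefore satisfies $\phi*\nu_\infty\equiv1$, and is Lebesgue measure by uniqueness of Laplace transforms. ∎

## IV. ONE MORE PEAK

### A. Choosing the heights

Let $\ell_y(\theta)=\sum_{y_j\le y}\nu_j\phi(\theta-y_j)$. Since $L\le1$,
$$\ell_y(\theta)\le e^{-(\theta-y)_+^2/2}.\tag{7}$$
For $y=y^*+o(1)$ and $-0.85R\le\theta\le2R^{6/5}$, Lemma 5(4) gives
$$\log\ell_y(\theta)=-\tfrac12(\theta-y^*)^2+O(R^{6/5}),\tag{8}$$
$$\sum_{y_j\le y}(y_j-y^*)^2\,\nu_j\phi(\theta-y_j)=o(\ell_y(\theta)).\tag{9}$$
Indeed, for each fixed $\delta>0$ the interval $[y^*-\delta,y^*-\delta/2]$ eventually has mass at least $\delta/4$. Its contribution exponentially dominates that of all nodes left of $y^*-2\delta$.

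On $[0,1]$, put $\Phi(t)=f(t)-(0.91-t^2)_+^2$. Its derivative is $-4t(t-0.1)(t-0.9)$ for $t^2<0.91$, it decreases thereafter, and $\Phi(0)<0$. So its unique maximum is $\Phi(0.9)=13/1500$, which corresponds to $\theta=-0.81R\in H$.

By compactness, choose $0<\varsigma<1/R$ smaller than every gap $y_{j+1}-y_j$ for every $b$. Set $\gamma=R^{-20}$ and
$$K(\theta)=\frac1\varsigma\int_{y^*}^{y^*+\varsigma}\ell_y(\theta)^2dy,\qquad N=\Big(\frac12-\gamma\Big)\max_H\frac Ka .$$
Both are continuous in $b$, and $\log N=(13/1500+o(1))R^2$. By (7) and Brouwer's theorem, some $b$ in the box satisfies
$$b_w=(\tfrac12-\gamma)K(\theta_w)/N,\qquad1\le w\le D.\tag{10}$$
We fix this $b$.

Let $\eta=e^{-R^{3/2}}=N^{-o(1)}$. Let $J$ be the last index with $y_J\le y^*+\varsigma$ and $\nu_J\ge\eta$. By Lemma 5(4), $y_J=y^*+o(1)$. Let $\alpha$ be the fraction of $[y^*,y^*+\varsigma]$ to the right of $y_J$, and define
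$$n_1=\Big\lceil\frac N{1-\alpha+\eta}\Big\rceil,\qquad n_2=\Big\lceil\frac N{\alpha+\eta}\Big\rceil .$$
Then $N/2\le n_h\le N^{1+o(1)}$ and $1/n_1+1/n_2\sim1/N$.

Give a point $\theta$ the random label $j$ with probability $\nu_j\phi(\theta-y_j)/L(\theta)$. Let $q_1(\theta)$ and $q_2(\theta)$ be the probabilities of $j<J$ and of $j\le J$. Both are nonincreasing in $\theta$. Define
$$v=\Big(\frac{q_1}{\sqrt{n_1}},\frac{q_2}{\sqrt{n_2}}\Big),\qquad g=\log L+\tfrac12|v|^2 .$$
By (8), the nodes in $(y_J,y^*+\varsigma]$ and the terms $\eta$ in $n_1,n_2$ cause relative errors of at most $\eta e^{O(R^{6/5})}$. Hence, in the range of (8),
$$|v|^2=(1+o(\gamma))\frac K{NL^2}.\tag{11}$$

Although $L$ has only $D$ peaks, $g$ has $D+1$.

**Lemma 6.** *There are a closed interval $I_0\subset H$ and numbers $r_0,\dots,r_D>0$, with $r_{w+1}\le r_w/100$, such that $g\le0$ outside $I_0\cup\dots\cup I_D$ and, for $0\le w\le D$:*

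1. *$\max_{I_w}g\sim\gamma r_w^2$.*
2. *On $I_w$, $|v|\sim r_w$, $v$ varies by $o(r_w)$, $|v'|\le R^2r_w$, $|v''|\le R^3r_w$, and $g''\le-r_w^2/10$.*
3. *$g'\ge R^{-3}r_w^2$ at the left end of $I_w$, and $g'\le-R^{-3}r_w^2$ at the right end.*

*Proof:* By (9), $(\log\ell_y)'=y^*-\theta+o(1)$ and $(\log\ell_y)''=-1+o(1)$. On $H$ and the $I_w$, $L\to1$ and $L',L''$ are bounded. This gives the claims about $v$ on any of their subintervals of length $O(R^{-2})$.

*The new peak.* The function $e^{\theta^2}L^2|v|^2$ is a positive combination of the $e^{(y_j+y_{j'})\theta}$. The second derivative of its logarithm is the corresponding variance of $y_j+y_{j'}$, which is $o(1)$ by (9). On $H$, the functions $a,a',a''$ are exponentially small. So by Lemma 5(1), $\Gamma=\log\big(|v|^2/(-\log L)\big)$ satisfies
$$\Gamma''=-2+1/t+o(1)\in[-1,-\tfrac45].$$
Also $\Gamma=R^2\Phi(t)-\log N+o(R^2)$. Its maximum on $H$ is therefore at a point $\theta_0=-0.81R+o(R)$.

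Let $I_0=[\theta_0-R^{-2},\theta_0+R^{-2}]$ and $r_0=|v(\theta_0)|$. Write $g=|v|^2\Lambda$ with $\Lambda=\frac12-e^{-\Gamma}$. By (11) and the definition of $N$, $\Lambda(\theta_0)\sim\gamma$. Moreover $\Lambda'(\theta_0)=0$, and $-1\le\Lambda''\le-\frac13$ on $I_0$. The first two derivatives of $|v|^2$ there are $O(Rr_0^2)$ and $O(R^2r_0^2)$, so the product rule gives 1)–3). Concavity of $\Gamma$ gives $g\le0$ on $H\setminus I_0$.

*The old peaks.* For $w\ge1$, let $r_w=|v(\theta_w)|$. By (10) and (11), $b_w=(\frac12-\gamma+o(\gamma))r_w^2$. Hence $g(\theta_w)\sim\gamma r_w^2$ and $g'(\theta_w)=O(R^2r_w^2)$. Lemma 5(2) and (5) give $g''\le-e^{0.08\,\Omega_w}r_w^2$ on $I_w$. These estimates imply 1)–3).

By (8), $r_1=o(r_0)$. For $w\ge1$,
$$\log\frac{r_w}{r_{w+1}}\ge(\theta_w-y_J)(\theta_{w+1}-\theta_w)-o(1)\ge\frac{\pi(\theta_{w+1}+0.9R)}{\sqrt{R\theta_{w+1}}}-o(1)>\log100 .$$

*The remaining points.* Where $L<\frac12$, clearly $g<0$. Elsewhere it suffices that $\ell_{y_J}^2=o(Na)$. On $[-R,0]\setminus H$, this follows from (3), (6), (7) and the uniqueness of the maximum of $\Phi$. On $[0,\max I_D]$, outside the interiors of the $I_w$, it follows from (3), (4), (6) and (7). For $\theta<-R$, we have $a\ge a(-R)\ge R^{-C}$. To the right of $I_D$, $g$ is decreasing. ∎

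### B. Occupying all the peaks

Let $\rho=\frac14(1/n_1+1/n_2)$. For parameters $|\beta_h|\le1/n_h$ and integers $u$, define
$$\chi_1(u)=\frac{e^{\beta_1u}(n_1+1)^u\,n_1!}{(n_1+u)!},\qquad\chi_2(u)=\frac{e^{\beta_2u}\,n_2!}{n_2^u\,(n_2-u)!},$$
with value 0 when a factorial has a negative argument.

Label the points of a finite list $X=(x_i)$ independently as above. Let $\sigma_1$ and $\sigma_2$ count the labels $<J$ and $\le J$, and put $S_h=\mathbb E\sigma_h$. For $\kappa\in\mathbb Z$, define
$$F_\kappa(X)=e^{\rho\kappa}\prod_iL(x_i)\cdot\mathbb E\big[\chi_1(\sigma_1-\kappa)\chi_2(\sigma_2-\kappa)\big].$$
Note that $F_0(\emptyset)=1$. Section V realizes $F$ as a limit of Gaussian likelihoods.

We need two estimates on $\chi_h$. Ratios of consecutive values show that $\chi_h(u)\le e^{\beta_hu}$. They also show that for $|s|\le\frac1{10}$, the maximum of $\chi_h(u)e^{su}$ occurs at some $|u|\le C(1+n_h|s|)$. Hence
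$$\chi_h(u)e^{su}\le e^{C(n_hs^2+1/n_h)}.\tag{12}$$
For all integers $u_1,u_2$,
$$\chi_1(u_1)\chi_2(u_2)=1+\sum_h\Big(\beta_hu_h-\frac{u_h(u_h-1)}{2n_h}\Big)+O\Big(\frac{1+u_1^4+u_2^4}{N^2}\Big).\tag{13}$$
This is Taylor's formula when both $|u_h|\le\sqrt N$, and follows from boundedness of the $\chi_h$ otherwise.

Let $\zeta=1/(N\eta^2)$ and
$$Z=L\cdot\big(e^\rho q_1+e^{-\zeta}(q_2-q_1)+1-q_2\big).$$
For $\theta\ge y^*$, the ratio $(q_2-q_1)/q_2$ is nondecreasing and at least $\eta/3$. For $\theta\le y^*$, we have $a\ge N^{-1/2}$, since $f(\sqrt{0.91})<13/3000$. In both cases $Z\le e^{-q_2/N}$. Applying (12) with $s=-\rho-\zeta$ for $\chi_1$ and $s=\zeta$ for $\chi_2$ cancels $\kappa$ and gives
$$\log F_\kappa(X)\le N^{-1+o(1)}+\sum_i\log Z(x_i)\le N^{-1+o(1)}-\frac{S_2}N.\tag{14}$$

**Lemma 7.** *For large $R$ there are $\beta_1,\beta_2$ such that, whenever $(\kappa,X)$ maximizes $F$, the list $X$ has exactly one point in each of $I_0,\dots,I_D$.*

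*Proof:* *Step 1: the interaction.* View $G=\log\mathbb E[\chi_1(\sigma_1)\chi_2(\sigma_2)]$ as a symmetric function of the vectors $v_i=v(x_i)$. Let these vary freely in the convex domain where $0\le q_1\le q_2\le1$ for each point and $S_2\le N^{1/20}$. Appending a zero vector does not change $G$.

The expectation is affine in each $v_i$, so its derivatives are differences of conditional expectations. By (13), $G$ differs from
$$\beta_1S_1+\beta_2S_2-\sum_{i<j}v_i\cdot v_j\tag{15}$$
by a function whose first and second partial derivatives in the $q$'s are $O(N^{-9/5})$. Its second partial derivatives in the $v$'s are therefore at most $\varepsilon=N^{-1/2}$ in absolute value.

Let $\nabla_\circ G$ be the gradient with respect to an appended zero vector. Exchanging that vector with $v_i$ and using symmetry gives
$$\nabla_iG=\nabla_\circ G+v_i+e_i,\qquad|e_i|=O(\varepsilon|v_i|).$$

*Step 2: a reference list.* Let $x_w$ range over $I_w$ and $\beta_h$ over $[-1/n_h,1/n_h]$. Here $S_h=o(1)$. The $h$th component of $\nabla_\circ G$ is a positive multiple of $n_h\beta_h+o(1)$. By Lemma 6, $g'(x_w)+e_w\cdot v'(x_w)$ has opposite signs at the two ends of $I_w$.

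By the Poincaré–Miranda theorem, all these functions vanish at some $\beta$ and $X^*=(x_0^*,\dots,x_D^*)$. Fix this solution and its vectors $e_w$. Then $n_h\beta_h=o(1)$. The function $g_w=g+e_w\cdot v$ satisfies $g_w''\le-r_w^2/20$ on $I_w$. Its maximum there is $g_w(x_w^*)\sim\gamma r_w^2$.

*Step 3: a maximizer has $\kappa=0$.* Let $(\kappa,X)$ be a maximizer. Since $F_\kappa(X)\ge1$, (14) gives $S_2\le N^{o(1)}$. Using (12) with $s=-\operatorname{sgn}(\kappa)N^{-19/20}$ for $\chi_1$ and $s=0$ for $\chi_2$ then gives $|\kappa|\le N^{1/10}$.

For $u=\sigma_h-\kappa$,
$$\mathbb E\,u(u-1)=(S_h-\kappa)^2+\kappa-\sum_iq_h(x_i)^2.$$
Lemma 6 gives $g\le2\gamma|v|^2$ everywhere. Therefore (13) yields
$$\log F_\kappa(X)\le\sum_h\frac1{n_h}\Big[2\gamma S_h-\frac\kappa4+n_h\beta_h(S_h-\kappa)-\frac{(S_h-\kappa)^2}2\Big]+O(N^{-8/5}).$$
If $\kappa\ge1$, completing the square shows that each bracket is at most $-\frac15$. If $\kappa\le-1$, the same holds because $S_h-\kappa\ge|\kappa|\ge1$. Either case gives $F_\kappa(X)<1$, so $\kappa=0$.

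*Step 4: one point in each interval.* Suppose $w$ is the first index for which $I_w$ does not contain exactly one point of $X$. For $i<w$, let $x_i$ be the point in $I_i$, and let $X'$ be the remaining points. Put
$$\delta=\sum_{i<w}|v(x_i)-v(x_i^*)|,\qquad E=\sum_{x\in X'}v(x)-\sum_{i\ge w}v(x_i^*).$$
The vectors $v$ are nonnegative and the $r_i$ decrease geometrically, so
$$\sum_{x\in X'}|v(x)|\le2(|E|+r_w).\tag{16}$$

Expand $G$ to second order at $X^*$. In this expansion $v(x_i^*)$ moves to $v(x_i)$ for $i<w$ and to zero for $i\ge w$, while appended zero vectors move to the $v(x)$ with $x\in X'$. Using (15) and $\nabla_\circ G=0$,
$$\begin{aligned}\log\frac{F_0(X)}{F_0(X^*)}\le{}&\sum_{i<w}\big(g_i(x_i)-g_i(x_i^*)\big)+\sum_{x\in X'}g(x)-\sum_{i\ge w}g_i(x_i^*)\\&-\tfrac12(|E|-\delta)_+^2+O\big(\varepsilon(\delta^2+|E|^2+r_w^2)\big).\end{aligned}$$
By the concavity of the $g_i$, the bound on $v'$, and $D\le R^3$, the first sum is at most $-R^{-8}\delta^2$. Since $\varepsilon=o(\gamma)$,
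$$\log\frac{F_0(X)}{F_0(X^*)}\le\sum_{x\in X'}g(x)-(1-o(1))\gamma r_w^2-R^{-10}|E|^2.$$

If $I_w$ contains no point, Lemma 6 and (16) bound the remaining sum by $\gamma r_w(|E|+r_w)/25$. If it contains two or more, they bound the sum by $4\gamma r_w(|E|+r_w)$, and $|E|\ge r_w/2$. As $\gamma=R^{-20}$, the right side is negative in both cases, a contradiction. ∎

## V. A COUNTEREXAMPLE TO A1

Fix $R,\beta_1,\beta_2$ as in Lemma 7. We realize $F$ using two distant values with very many items. Each adds one distinct item value and at least one distinct coordinate.

**Lemma 8.** *There is a list $z$ with $D+2$ distinct values such that every maximizer of $V_z$ has at least $D+3$ distinct coordinates.*

*Proof:* Asymptotic notation now refers to $T\to\infty$, with $R$ fixed. Put
$$\lambda_-=\frac{(n_1+1)e^{\beta_1-\rho}}{\nu_J},\qquad\lambda_+=\frac{n_2e^{-\beta_2}}{\nu_J},\qquad M_\pm=\Big\lceil\frac{\lambda_\pm}{\phi(y_J\mp T)}\Big\rceil,$$
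and $\omega_\pm(y)=M_\pm\phi(y\mp T)$. The list $z$ has $M_\pm$ items equal to $\pm T$, and $\varphi_j$ *central* items equal to $y_j$, where
$$\varphi_j=\begin{cases}\lfloor e^\rho\nu_j\,\omega_-(y_j)\rfloor,&j<J,\\ n_1+n_2,&j=J,\\ \lfloor\nu_j\,\omega_+(y_j)\rfloor,&j>J.\end{cases}$$
Thus $M_\pm=e^{T^2/2+O(T)}$ and $\varphi_j=e^{O(T)}$, with $\varphi_j\to\infty$ for $j\ne J$.

Take a maximizer of $V_z$. By Lemma 1, each coordinate is within $O(1)$ of $-T$, $0$ or $T$. Call it left, central or right accordingly. The same lemma shows that:

- There are $e^{O(T)}$ central coordinates, as each takes a central item with probability at least $\frac12$.
- All other coordinates are within $e^{-T^2/2+O(T)}$ of $\pm T$.
- With probability $1-o(1)$, by a union bound, all items $-T$ go to left coordinates and all items $T$ go to right coordinates.

Keep only these assignments. Moving the left and right coordinates to exactly $-T$ and $T$ changes each term by a factor $1+o(1)$, uniformly. If $k_\pm=e^{O(T)}$ central items go to a side, that side can be filled in $(M_\pm+k_\pm)!\sim M_\pm!\,M_\pm^{k_\pm}$ ways. So, apart from a common factor, a central item $y_j$ sent to a side has weight $\omega_\pm(y_j)$.

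Let $X$ be the central coordinates, and define $\kappa$ by $k_-=\sum_{j<J}\varphi_j+n_1-\kappa$. Let $\overline V$ be $V_z$ divided by
$$M_-!\,M_+!\,\phi(0)^{M_-+M_+}\binom{n_1+n_2}{n_1}\lambda_-^{n_1}\lambda_+^{n_2}\prod_{j<J}\omega_-(y_j)^{\varphi_j}\prod_{j>J}\omega_+(y_j)^{\varphi_j},$$
which does not depend on the coordinates.

Label each central coordinate by the index $j$ of the item it takes. First suppose that no item with $j<J$ goes right and none with $j>J$ goes left. Then $n_1+\sigma_1-\kappa$ items $y_J$ go left and $n_2+\kappa-\sigma_2$ go right. If a label $j\ne J$ occurs $l$ times, its items can be chosen in at most $\varphi_j^l$ ways, with asymptotic equality for fixed $l$. A labeling $(j_i)$ therefore contributes to $\overline V$ at most $1+o(1)$ times
$$\prod_i\nu_{j_i}\phi(x_i-y_{j_i})\cdot e^{\rho\sigma_1}\nu_J^{\sigma_1-\sigma_2}\,\frac{n_1!\,\lambda_-^{\sigma_1-\kappa}}{(n_1+\sigma_1-\kappa)!}\,\frac{n_2!\,\lambda_+^{\kappa-\sigma_2}}{(n_2+\kappa-\sigma_2)!}.$$
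These expressions sum to exactly $F_\kappa(X)$.

For the other assignments, drop the constraint on $k_-$. Since $\varphi_J$ is fixed, they contribute at most
$$O(1)\prod_iZ(x_i)\cdot\Big[\exp\Big(\sum_{j<J}e^\rho\nu_j\omega_+(y_j)+\sum_{j>J}\nu_j\omega_-(y_j)\Big)-1\Big]=o(1),$$
uniformly in $X$ because $Z\le1$.

Thus $\max\overline V\le F_\kappa(X)+o(1)$. Conversely, the same count shows that each fixed pair $(\kappa',X')$ gives a vector with $\overline V\ge F_{\kappa'}(X')-o(1)$. Hence $F_\kappa(X)\to\sup F\ge1$.

The points of $X$ lie in a fixed compact set, on which $q_2$ is bounded away from zero. So (14) bounds their number, and then $F_\kappa(X)>0$ bounds $\kappa$. Every limit point of $(\kappa,X)$ maximizes $F$, and by Lemma 7 it has at least $D+1$ distinct points. The same holds for $X$ when $T$ is large. The left and right coordinates supply two more values. ∎

**Theorem 9.** *There is a constant $d_0$ such that for every $d\ge d_0$, some pattern with exactly $d$ distinct multiplicities, all at least 2, satisfies*
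$$\widehat\Delta\ge d+\lfloor d/d_0\rfloor$$
*for each of its PML distributions. In particular, A1 is false.*

*Proof:* Let $d_0=D+2$. Take $\lfloor d/d_0\rfloor$ translates of the list in Lemma 8, together with $d\bmod d_0$ single items, and let the distances between these blocks tend to infinity.

By Lemma 1, each coordinate of a maximizer stays near one block and takes an item of that block with probability tending to 1. Each block thus has as many coordinates as items, and $V_z$ is $1+o(1)$ times the product of the blocks' likelihoods. Since $\max V_z$ is at least the product of their maxima, the coordinates of each block approach that block's set of maximizers. Eventually there are at least $d+\lfloor d/d_0\rfloor$ distinct coordinates. Apply Lemma 2. ∎

## VI. A COUNTEREXAMPLE TO A2

Under A2, one may increase $k$ from $m$ and stop when $\widehat P^{k+1}(\overline\psi)=\widehat P^k(\overline\psi)$. For the following patterns this rule stops immediately.

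**Theorem 10.** *For every $\alpha\in[0,\frac1{20}]$ there are patterns $\overline\psi$ of arbitrarily large length $n$, with two distinct multiplicities, both at least 2, such that*
$$\widehat P^k(\overline\psi)=\widehat P^m(\overline\psi)\quad\text{for }m\le k\le m+n^\alpha,$$
*while $\widehat P(\overline\psi)\ge\exp(n^{1/8-2\alpha})\,\widehat P^m(\overline\psi)$.*

*Proof:* We use only the notation of Section II. For an integer $M\to\infty$, put
$$\mu=\lfloor M/e^2\rfloor,\qquad h=\lfloor e^M/10\rfloor,\qquad\ell=\lceil(Me^M)^\alpha\rceil,\qquad\delta=\frac1{4\ell},$$
$$\lambda=h\,u_\mu(M)\asymp e^{3\mu},\qquad s=\big\lfloor\lambda\exp\big(-(1-\delta)e^{-\mu}\big)\big\rfloor.$$
The pattern has $h$ symbols of multiplicity $M$ and $s$ of multiplicity $\mu$. Then $n\asymp Me^M$ and $\ell\ge n^\alpha$. Placing $m$ coordinates at $M$ gives $U\ge U_0\stackrel{\rm def}=\lambda^s/s!$.

*Small alphabets.* Take a maximizer of $U$ for $k=m+\ell$ and delete its zero coordinates. There remain $m+z$ coordinates, with $0\le z\le\ell$. By Lemma 1, each is at most $\log3$, or is within $O(\sqrt M)$ of $\mu$ or of $M$. The first case contradicts $x_i\le\mu u_\mu(x_i)+Mu_M(x_i)$. Call the other two kinds light and heavy.

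By Lemma 1 again, light coordinates are within $e^{-\mu+o(M)}$ of $\mu$, and heavy ones are within $e^{3\mu-M+o(M)}$ of $M$. There are $j\le2(s+\ell)$ light coordinates. The probability that any of them takes multiplicity $M$ is at most $je^{-M-\mu+o(M)}=o(1)$.

In the remaining terms, at most $s+\ell$ heavy coordinates take $\mu$ or 0. Since $6/e^2<1$, each such term is at most $1+o(1)$ times its value with all heavy coordinates at $M$. For the same reason, $(h+r)!\sim h!\,h^r$ for $r\le s+\ell$. Grouping the terms by the number $i$ of light coordinates that take 0,
$$U\le(1+o(1))\sum_{i=0}^{\min\{z,j\}}\frac{10^{-(z-i)}}{(z-i)!}\cdot\frac{\lambda^{s-j+i}}{(s-j+i)!}\cdot\frac{(je^{-\mu})^i}{i!}.$$
The middle factor is at most $U_0(s/\lambda)^{j-i}$. With $W=je^{-\mu}$, and since $\ell e^{-\mu}\to0$,
$$\frac U{U_0}\le(1+o(1))\sum_{i=0}^z\frac{10^{-(z-i)}}{(z-i)!}\cdot\frac{W^ie^{-(1-\delta)W}}{i!}.$$
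For $1\le i\le\ell$, the last fraction is at most $(1-\delta)^{-i}/\sqrt{2\pi}\le4/(3\sqrt{2\pi})$. If $z\ge1$, the sum is therefore at most $0.1+4e^{0.1}/(3\sqrt{2\pi})<0.7$, contradicting maximality. Hence $z=0$. This proves the first claim and shows that $\max U\le(1+o(1))U_0$ for $k=m$.

*A larger alphabet.* Let $r=\lfloor\delta se^{-\mu}/2\rfloor$ and $z=\lfloor re^{-\mu}\rfloor$. Place $r+z$ coordinates at $\mu$ and $h+s-r$ at $M$. Then
$$U\ge\frac{(re^{-\mu})^z}{z!}\cdot\frac{\lambda^{s-r}}{(s-r)!}.$$
By Stirling's formula,
$$\log\frac U{U_0}\ge re^{-\mu}+r\log\frac s\lambda-\frac{r^2}s-O(M)\ge\frac{\delta^2se^{-2\mu}}4-O(M)=n^{e^{-2}-2\alpha-o(1)}.$$
As $e^{-2}>\frac18$, the second claim follows. ∎
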